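# Runaway eigenpairs of weakly disordered Toeplitz matrices with a Fisher–Hartwig symbol: algebraic localization and an image law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fisher–Hartwig symbol with $\alpha>0$, $-1<\beta<0$ and $\alpha\pm\beta\notin\mathbb Z$ generates an $n\times n$ Toeplitz matrix whose entries decay with the power $s=2\alpha+1$. We add Gaussian diagonal disorder of small fixed strength $\sigma$ and let $n\to\infty$. We study runaways: eigenvalues farther than $C_0\sigma^2$ from the symbol curve, in a bounded region that avoids the singular point. We treat all of them for complex disorder, and the real ones for real disorder. Their expected number is proportional to $n$, and all but an arbitrarily small fraction are pinned at some site $x$. Outside the curve, their eigenvectors are localized at $x$ and decay with exactly the power $s$. Inside the curve, a second peak appears at the boundary. The sum of its entries is asymptotically $-(1-x/n)^{-s}$ times that of the first peak, independently of the eigenvalue and the disorder. The condition number is then of order $[n^2/(x(n-x))]^s$. These statements hold in probability as $x$ and $n-x$ tend to infinity.

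**Contents.** I. Toeplitz and Toeplitz-like matrices. II. No disorder. III. Presence of disorder. IV. Eigenvectors in the presence of disorder. V. Summary and future work.

## I. Toeplitz and Toeplitz-like matrices

### A. Disorder and runaways

Non-Hermitian Toeplitz matrices describe transport with a preferred direction. A Fisher–Hartwig singularity in the symbol makes the hopping long-ranged. The eigenvalues then line up along the image of the symbol, and the eigenvectors decay slowly from one boundary [2].

Movassagh and Kadanoff [1] added a random diagonal of strength $\sigma$ to such a matrix. They found that most eigenvalues follow second order perturbation theory, while some run away. Their type I runaways are real and well conditioned, and have eigenvectors that decay algebraically from an interior point. Their type II runaways move into the region enclosed by the symbol curve, are very ill conditioned, and have eigenvectors concentrated at the boundary. The localization was observed numerically, and its proof was left as an open problem.

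For Hermitian matrices much is known. Aizenman and Molchanov [3] introduced the fractional moment method, and Aizenman [4] applied it at weak disorder away from the unperturbed spectrum. Elgart [5] proved localization down to the scale $\sigma^2$ at the band edge of the three-dimensional Anderson model. For one-dimensional hopping $|r|^{-s}$ with $s>3/2$ and uniform disorder, Jiang and Shi [6] proved pure point spectrum at every strength. Hermitian arguments usually start from an a priori bound on off-diagonal resolvent entries. No such bound holds for general non-normal matrices.

On the non-Hermitian side, there are rigorous results on the eigenvalues of the nearest-neighbor Hatano–Nelson model [7, 8]. For banded Toeplitz matrices perturbed by a full random matrix, outliers and eigenvectors are studied in [9–11]. Physicists have noted that bound states inside the symbol curve are sensitive to boundary conditions [12], and that power-law hopping changes the skin effect [13]. To our knowledge, no localization theorem was available for the model of [1], and the image law below has not been observed before.

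### B. The Fisher–Hartwig symbol and the disorder

Let $T_{jk}=t_{j-k}$ for $1\le j,k\le n$, where

$$a(z)=\sum_r t_rz^r=(2-z-1/z)^\alpha(-z)^\beta,\qquad \alpha>0,\quad -1<\beta<0,\quad \alpha\pm\beta\notin\mathbb Z. \tag{1}$$

This includes the example $\alpha=1/3$, $\beta=-1/2$ of [1]. Transposition gives the range $0<\beta<1$. With $s=2\alpha+1$,

$$t_r=\frac{(-1)^r\,\Gamma(s)}{\Gamma(1+\alpha+\beta-r)\Gamma(1+\alpha-\beta+r)},\qquad t_{\pm r}\sim-\frac{\Gamma(s)\sin\pi(\alpha\pm\beta)}{\pi\, r^{s}}\quad(r\to+\infty). \tag{2}$$

For $0<\theta<2\pi$ we have $a(e^{i\theta})=(2\sin\frac\theta2)^{2\alpha}e^{i\beta(\theta-\pi)}$. The image of the unit circle is therefore a clockwise Jordan curve $\mathcal C$ through $a(1)=0$. At every other point of the circle, $a$ is analytic and $a'\ne0$.

We study

$$T(\sigma)=T+\sigma V,\qquad V=\operatorname{diag}(v_1,\dots,v_n).$$

The $v_j$ are independent copies of a centered Gaussian variable with a density on $\mathbb F$. Either $\mathbb F=\mathbb R$ and $d=1$, or $\mathbb F=\mathbb C$ and $d=2$. The eigenvalues are almost surely simple, since the discriminant is a nonzero polynomial in the $v_j$.

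Second order corrections have size $\sigma^2$. Accordingly, we call an eigenvalue a **runaway** if it lies in

$$\mathcal R=\{E\in\mathbb F:\ \delta<|E|<1/\delta,\ \ \operatorname{dist}(E,\mathcal C)>C_0\sigma^2\}.$$

For real disorder this definition includes only real eigenvalues.

Let $\psi$ and $\tilde\psi$ be the right and left eigenvectors of $E$. Its condition number and its velocity under a change of the $(x,x)$ entry are

$$\kappa=\frac{\|\psi\|_2\|\tilde\psi\|_2}{|\tilde\psi^\top\psi|},\qquad p_x=\frac{\tilde\psi_x\psi_x}{\tilde\psi^\top\psi}.$$

Given $\eta>0$, we say that $E$ is **pinned at $x$** if $|p_x|\ge\eta$. The **charge** of a vector is $m(f)=\sum_jf_j$.

### C. Outline and summary of the main results

Fix $\sigma$ and $\eta$. Let $x=x_n$ be any sequence with

$$x\to\infty,\qquad n-x\to\infty. \tag{3}$$

Let $X$ be a quantity attached to each runaway pinned at $x$. We use the following notation.

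- $X=o(1)$ means that, for each $\varepsilon>0$, the expected number of these runaways with $|X|>\varepsilon$ tends to zero.
- $X=O(1)$ means that $X/K_n=o(1)$ whenever $K_n\to\infty$.
- $X\asymp Y$ means that $X/Y$ and $Y/X$ are both $O(1)$.

A vector $f$ is a **peak at $y$** if it has three properties:

1. $\|f\|_1\asymp|m(f)|\asymp1$.
2. $\sum_{|j-y|>r_n}|f_j|=o(1)$ whenever $r_n\to\infty$.
3. $|f_j|\asymp|j-y|^{-s}$ for every sequence $j=j_n$ whose distances from $1$, $x$ and $n$ tend to infinity.

**Theorem 1 (localization and the image law).** *Assume (1). For each $\delta\in(0,1)$ there are $C_0,\sigma_0>0$ with the following property. Let $0<\sigma<\sigma_0$ and $\eta>0$, and let $x$ satisfy (3). The eigenvectors of the runaways pinned at $x$ can be normalized so that:*

*(a) If $E$ is outside $\mathcal C$, then $\psi$ and $\tilde\psi$ are peaks at $x$, and $\kappa\asymp1$.*

*(b) If $E$ is inside $\mathcal C$, there are peaks $\varphi,\tilde\varphi$ at $x$, a peak $u$ at $1$ and a peak $w$ at $n$ such that*

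$$\begin{aligned}\psi&=\varphi-(1+o(1))\Big(\frac n{n-x}\Big)^{s}\frac{m(\varphi)}{m(u)}\,u,\\ \tilde\psi&=\tilde\varphi-(1+o(1))\Big(\frac nx\Big)^{s}\frac{m(\tilde\varphi)}{m(w)}\,w.\end{aligned} \tag{4}$$

*Moreover,*

$$\kappa\asymp\Big(\frac{n^2}{x(n-x)}\Big)^{s}. \tag{5}$$

The second theorem shows that pinned runaways exist and that they are essentially all the runaways.

**Theorem 2 (counting).** *Let $\delta,C_0,\sigma$ be as in Theorem 1, and let $\Omega\subset\mathcal R$ be compact.*

*(a) There is a bounded function $\varrho$ on $\mathcal R$, positive almost everywhere, such that for $\phi\in C_c^\infty(\mathcal R)$,*

$$\frac1n\,\mathbb E\sum_{\text{runaways}}\phi(E)\longrightarrow\int_{\mathcal R}\phi\,\varrho .$$

*(b) We have*

$$\lim_{\eta\to0}\limsup_{n\to\infty}\frac1n\,\mathbb E\,\#\{\text{runaways in }\Omega\text{ pinned at no site}\}=0.$$

*(c) Suppose $\Omega$ has positive measure in $\mathbb F$ and $\eta$ is small enough. Then the expected number of runaways in $\Omega$ pinned at $x$ has a positive lower limit. For complex disorder this holds under (3). For real disorder it holds if $x/n$ stays away from $0$ and $1$.*

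We call the second term in (4) the *image*. The table lists the resulting cases.

| Eigenvalue | Site $x$, subject to (3) | Right eigenvector | Order of $\kappa$ |
|---|---|---|---|
| Outside $\mathcal C$ | Any | One peak at $x$ | $1$ |
| Inside $\mathcal C$ | $x/n\to\xi\in(0,1)$ | Peak and image, with charge ratio $-(1-\xi)^{-s}$ | $1$ |
| Inside $\mathcal C$ | $n-x=o(n)$ | The boundary image dominates | $(n/(n-x))^s$ |
| Inside $\mathcal C$ | $x=o(n)$ | Two peaks whose charges cancel | $(n/x)^s$ |

Real runaways in the first two rows have the features of type I: an interior peak, algebraic decay and good conditioning. The last two rows have the features of type II: weight near the boundary and a diverging condition number. In the third row, (4) gives $|\psi_j/\psi_1|\asymp j^{-s}$ for $1\ll j\le n/2$. So in this limit the boundary states have algebraic tails, rather than the super-exponential ones suggested in [1].

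**Remark 1.** The theorems do not cover the strip of width $C_0\sigma^2$ around $\mathcal C$, where the bulk of [1] lies. Nor do they cover non-real eigenvalues when the disorder is exactly real.

Section II describes the clean resolvent. Section III proves the main estimate on the disordered resolvent. Its idea is to insert a few fictitious scatterers that stop the directed propagation, and then to remove them by averaging. Section IV proves the two theorems.

We write $\langle r\rangle=1+|r|$. Constants $C$ depend only on $\alpha,\beta,\delta$ and the law of $v_1$. In particular, they do not depend on $C_0\ge1$. Constants $C_\sigma$ may also depend on $\sigma$ and $C_0$. The threshold $\sigma_0$ is chosen last.

## II. No disorder, $\sigma=0$

### A. The resolvent near the symbol curve

We use the following quantitative form of Jaffard's theorem.

**Theorem** (Gröchenig–Klotz [14, Theorem 1.2]). *Let $s>1$ and $\Lambda\ge1$. If a matrix $H$ on $\ell^2(\mathbb Z)$ satisfies $|H_{jk}|\le\Lambda\langle j-k\rangle^{-s}$ and $\|H^{-1}\|\le\Lambda$, then $|(H^{-1})_{jk}|\le C_s\Lambda^{C_s}\langle j-k\rangle^{-s}$.*

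It applies to finite matrices after padding with the identity. It also shows that the Banach algebra $\mathcal W$ of functions with Fourier coefficients $O(\langle r\rangle^{-s})$ contains the reciprocal of each of its zero-free elements.

Let $L=(t_{j-k})_{j,k\in\mathbb Z}$ and $G^0=(L-E)^{-1}$, and put $g(E)=G^0_{00}$. Define $b=a-E$ for $E$ outside $\mathcal C$, and $b=z(a-E)$ for $E$ inside. In both cases $b$ has winding number zero.

Write $\mathsf T(b)$ for the half-line Toeplitz operator. Such an operator is invertible if its symbol is continuous, zero-free and of winding number zero [15].

**Lemma 1.** *Let $\delta\le|E|\le1/\delta$ and $\Delta=\operatorname{dist}(E,\mathcal C)>0$. Possibly after reflecting $\mathbb Z$,*

$$G^0_{jk}=g\,\mathbf 1_{j=k}+c\,q^{j-k}\mathbf 1_{j>k}+R_{j-k}, \tag{6}$$

*where*

$$R_0=0,\qquad |R_r|\le C\langle r\rangle^{-s},\qquad |g|+|c|+|c|^{-1}\le C,\qquad |q|^2\le e^{-\Delta/C}.$$

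*Also $\|\mathsf T(b)^{-1}\|\le C/\Delta$.*

*Proof.* If $\Delta$ is bounded below, take $c=1$, $q=0$ and use compactness.

If $\Delta$ is small, the local inverse of $a$ gives a simple root $z_E$ of $a(z)=E$. It is bounded away from $1$, and its distance from the circle is comparable to $\Delta$.

Suppose an element of $\mathcal W$ is analytic in a fixed disc around $z_E$ and vanishes at $z_E$. A smooth cutoff shows that its quotient by $z-z_E$ is again in $\mathcal W$, with uniform bounds. Hence the functions $a_E=(a-E)/(z-z_E)$, including those with $E\in\mathcal C$, form a compact zero-free family in $\mathcal W$. Now

$$\frac1{a-E}=\frac1{a'(z_E)(z-z_E)}+\frac{1/a_E(z)-1/a_E(z_E)}{z-z_E}.$$

The last term is bounded in $\mathcal W$ by the same cutoff argument. Expanding the first term in a geometric series gives (6), where $q$ is whichever of $z_E^{\pm1}$ lies in the unit disc.

Finally, $b=(1-qz^{\pm1})b_1$, where $b_1$ lies in a compact family of zero-free functions of winding number zero. The operator $\mathsf T(b)$ is the product of $\mathsf T(b_1)$ and $\mathsf T(1-qz^{\pm1})$ in the appropriate order. Its inverse therefore has norm at most $C/(1-|q|)$. ∎

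### B. The diagonal of the resolvent

**Lemma 2.** *The function $g$ is nonconstant on each side of $\mathcal C$. Hence the zeros of $gg'$ in $\mathbb C\setminus\mathcal C$ are isolated.*

*Proof.* Outside the curve, $g_{\rm out}(E)\sim-1/E$ at infinity. Suppose that $g$ equals a constant $k$ inside.

Let $z(E)$ be the inverse of $a$ along $\mathcal C\setminus\{0\}$. Then $g$ is the Cauchy integral of $z'/z$ over $\mathcal C$. The jump formula and logarithmic differentiation of (1) give

$$E\,(g_{\rm out}(E)-k)=\frac{Ez'}{z}=\frac{z-1}{(\alpha+\beta)z+\alpha-\beta}.$$

Solving for $z$ extends $z(E)$ meromorphically to the exterior of $\mathcal C$, including infinity. Both equalities persist.

At infinity the logarithmic derivative of such a function is $O(1/E)$, so $k=0$. Then $z'/z\sim-1/E$, which gives $z(\infty)=0$. Letting $E\to\infty$ in the display yields $\alpha-\beta=1$, contrary to (1). ∎

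## III. Presence of disorder, $\sigma>0$

Fix $E\in\mathcal R$ and put $A=T(\sigma)-E$. For later use we allow an arbitrary deterministic set of **frozen** sites, at which $v_j$ is replaced by $0$.

If $E$ is outside $\mathcal C$, let $M=A$ and $G=M^{-1}$. If $E$ is inside, let $M$ be $A$ with its first column and last row deleted. In that case $G$ is $M^{-1}$, padded to size $n\times n$ by a zero first row and a zero last column. This is the usual way to remove the winding number: without disorder, $M$ has symbol $b$.

Fix $\mu$ with $\max(2/3,1/s)<\mu<1$.

**Proposition 1.** *There are $C_0$ and $\sigma_0$ such that, for $0<\sigma<\sigma_0$ and $n\ge n_0(\sigma)$, the matrix $M$ is almost surely invertible and*

$$\big(\mathbb E|G_{jk}|^{d\mu}\big)^{1/(d\mu)}\le C_\sigma\langle j-k\rangle^{-s}. \tag{7}$$

*The bound is uniform in $n$, in $E\in\mathcal R$ and in the frozen set.*

A Neumann series in $\sigma V$ is not available, because $\sigma\|G^0\|$ can be of order $1/\sigma$. We first construct a modified potential with a deterministic resolvent bound.

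### A. Perturbative regime: a potential with dams

Choose $c'$ with $|c'-c|\le\sigma$ and $|c'-g|\ge\sigma$, and put $U_*=1/(c'-g)$. As (8) will show, a site with potential $U_*$ transmits almost none of the propagating wave in (6). We call such a site a **dam**.

By Lemma 1, $|q|^2\le e^{-c_0\sigma^2}$ with $c_0=C_0/C$. Set

$$\gamma=\tfrac1{20}\min(s-1,1),\qquad h=\gamma\ln(1/\sigma),\qquad \xi(\epsilon)=-c_0\sigma^2-2\operatorname{Re}(c\epsilon)+C_1K|\epsilon|^2.$$

The constants $C_1,K\ge1$ are fixed in the next proof, independently of $C_0$.

Suppose we are given a finite set of *eligible* sites carrying values $|\epsilon_j|\le\sigma^{3/4}$, and put $\epsilon_j=0$ elsewhere. Scan $\mathbb Z$ from left to right in the orientation of (6), starting with $Y=0$.

- If $j$ is eligible and $Y_{j-1}\ge h$, place a dam: $U_j=U_*$ and $Y_j=0$.
- Otherwise put $U_j=\epsilon_j$ and $Y_j=\max\{0,\,Y_{j-1}+\xi(\epsilon_j)\}$.

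The value $\epsilon_j$ at a dam is never read. Since $|\xi(\epsilon_j)|\le C\sigma^{3/4}$ and $\xi(0)<0$, we have $Y_j\le h+C\sigma^{3/4}$. Consecutive dams are at least $\sigma^{-3/4}$ apart for small $\sigma$.

**Lemma 3.** *For small $\sigma$ and every $\phi\in\ell^2(\mathbb Z)$, we have $\|(L-E+U)\phi\|\ge\sigma^5\|\phi\|$.*

*Proof.* Put $y=(L-E+U)\phi$ and $f=U\phi$, so that $\phi=G^0(y-f)$. Define

$$\tau_j=\frac{U_j}{1+gU_j},\qquad \chi_j=\sum_{k\le j}q^{j-k}f_k,\qquad \zeta=G^0y-Rf.$$

Equation (6) gives the recursion

$$f_j=\tau_j(\zeta_j-cq\chi_{j-1}),\qquad \chi_j=q(1-c\tau_j)\chi_{j-1}+\tau_j\zeta_j. \tag{8}$$

At a dam, $\tau_j=1/c'$ and $|1-c\tau_j|\le C\sigma$. We bound $f$ by $\zeta$ in a weighted norm and then absorb $Rf$, as in the small-gain argument of control theory.

*The weights.* Let $\ell=\sigma^{-1/4}$. Put $K_j=\sigma^{2\gamma}$ at dams, $K_j=\ell$ at the other sites within distance $\ell$ of a dam, and $K_j=K$ elsewhere. Define $Y'$ by the recursion for $Y$, with the same dams, but with $K_j$ in place of $K$.

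Between consecutive dams, this changes the increments by at most $2C_1\ell^2\sigma^{3/2}=2C_1\sigma$ in total. Hence $\omega_j=e^{-Y'_j}$ satisfies $\sigma^\gamma/3\le\omega_j\le1$. Away from dams, $|\ln(\omega_j/\omega_{j-1})|\le C\sigma^{3/4}$.

*One step.* We claim that

$$\omega_j|\chi_j|^2+\omega_jK_j|f_j|^2\le\omega_{j-1}|\chi_{j-1}|^2+4\,\omega_jK_j^{-1}|\zeta_j|^2. \tag{9}$$

If $j$ is not a dam, then $K_j\ge1$ and $K_j|\tau_j|\le1$. By (8) and the arithmetic-geometric mean inequality,

$$|\chi_j|^2+K_j|f_j|^2\le\Big[(1+K_j|\tau_j|^2)\,|q(1-c\tau_j)|^2+2K_j|c\tau_j|^2\Big]|\chi_{j-1}|^2+\frac4{K_j}|\zeta_j|^2.$$

Since $\tau_j=\epsilon_j+O(|\epsilon_j|^2)$, we can fix $C_1$ so that the bracket is at most

$$\exp\big(-c_0\sigma^2-2\operatorname{Re}(c\epsilon_j)+C_1K_j|\epsilon_j|^2\big)\le\omega_{j-1}/\omega_j.$$

This proves (9) away from dams. At a dam $\omega_j=1$, and the left side of (9) is at most $C\sigma^{2\gamma}|\chi_{j-1}|^2+C|\zeta_j|^2$. So (9) holds there too for small $\sigma$.

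Summing (9) over $j$ gives

$$\sum_j\omega_jK_j|f_j|^2\le4\sum_j\omega_jK_j^{-1}|\zeta_j|^2. \tag{10}$$

*Absorbing $Rf$.* Between these two weighted norms, $R$ has the kernel

$$\hat R_{jk}=R_{j-k}\Big(\frac{\omega_j}{\omega_kK_jK_k}\Big)^{1/2},$$

which vanishes on the diagonal. We bound its absolute row and column sums in three parts.

- If $|j-k|>\ell$, the contribution is at most $C\sigma^{-5\gamma/2}\ell^{1-s}\le C\sigma^{5\gamma/2}$.
- If $0<|j-k|\le\ell$ and a dam lies between $j$ and $k$, endpoints included, then $K_jK_k\ge\sigma^{2\gamma}\ell$. The contribution is at most $C\sigma^{1/8-3\gamma/2}$.
- For the remaining pairs, $K_j,K_k\ge K$ and $\omega_j/\omega_k\le2$. The contribution is at most $C/K$.

Fix $K$ large and take $\sigma$ small. Schur's test gives $\|\hat R\|\le1/4$, and then (10) yields $\|f\|\le C\sigma^{-5\gamma/2}\|G^0y\|$. Since $\|G^0\|\le\sigma^{-2}$ and $\phi=G^0(y-f)$, the lemma follows. ∎

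Let $M_U$ and $G^U$ be defined like $M$ and $G$, with $U$ in place of $\sigma V$.

**Lemma 4.** *There is an integer $N=N(\sigma)$ with the following property. If $n>7N$ and all eligible sites lie in $(3N,n-3N)$, then $M_U$ is invertible and*

$$|G^U_{jk}|\le\sigma^{-C}\langle j-k\rangle^{-s}. \tag{11}$$

*Proof.* Let $\vartheta_1$ equal $1$ for $j\le N$, vanish for $j\ge2N$, and be linear in between. Let $\vartheta_3(j)=\vartheta_1(n+1-j)$ and $\vartheta_2=1-\vartheta_1-\vartheta_3$. Choose $N$ so large that

$$\|[L,\vartheta_i]\|\le\sum_r|t_r|\min(1,|r|/N)\le\sigma^5/6.$$

Let $\phi$ be supported on the columns of $M$. Apply Lemma 3 to $\vartheta_2\phi$. The potential $U$ vanishes on the supports of $\vartheta_1\phi$ and $\vartheta_3\phi$. To these we apply the bound of Lemma 1 for the two half-line operators, which are $\mathsf T(b)$ and its transpose. In each case, commuting $\vartheta_i$ past $L$ gives

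$$\sigma^5\|\vartheta_i\phi\|\le\|M_U\phi\|+\tfrac16\sigma^5\|\phi\|.$$

Summing over $i$ shows that $\|M_U^{-1}\|\le6\sigma^{-5}$. Since $|U_j|\le1/\sigma$, the Gröchenig–Klotz theorem gives (11). ∎

### B. Non-perturbative regime: removing the dams

*Proof of Proposition 1.* Call an unfrozen site *large* if $|\sigma v_j|>\sigma^{3/4}$. Declare eligible the unfrozen sites in $(3N,n-3N)$ that are not large, and construct $U$ from their values $\epsilon_j=\sigma v_j$.

Let $B$ consist of the dams and the unfrozen sites of $[1,n]$ that are not eligible. Then $W=\sigma V-U$ is supported on $B$.

*Step 1: $B$ is sparse.* We claim that for any $Q>0$ we can choose $C_0$, and then $\sigma_0$, so that

$$\mathbb P(J\subset B)\le\sigma^{Q(|J|-7N)}\qquad\text{for all }J\subset[1,n]. \tag{12}$$

Sites are large independently, with probability at most $Ce^{-\sigma^{-1/2}/C}$. Condition on the set of large sites. The $\epsilon_j$ are then independent and symmetric, with $\mathbb E|\epsilon_j|^2\le C\sigma^2$. For fixed $\theta\ge1$, Taylor expansion gives

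$$\mathbb Ee^{\theta\xi(\epsilon_j)}\le e^{-\sigma^2},$$

provided $c_0\ge C\theta$ and $\sigma$ is small.

If $j$ is a dam, then $\sum_{l=i}^{j-1}\xi(\epsilon_l)\ge h$ for some $i$ beyond the preceding dam. By Markov's inequality, the probability that some sum ending at $j-1$ reaches $h$ is at most

$$e^{-\theta h}\sum_{r\ge1}e^{-r\sigma^2}\le\sigma^{\gamma\theta-2}.$$

If several prescribed sites are all dams, such an event occurs in each of the disjoint gaps preceding them. These events are independent.

Now discard the at most $7N$ sites of $J$ near the ends, and split the rest in all possible ways into large sites and dams. Taking $\gamma\theta\ge Q+3$ gives (12).

*Step 2: averaging one site.* Condition on the set of large sites, the set of dams, and the values $v_j$ off $B$. This fixes $U$. The construction never reads the values at dams, so the $\sigma v_j$ with $j\in B$ remain independent. Each is a Gaussian conditioned on being large or on not being large.

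These conditional laws have bounded moments of every order and densities at most $\sigma^{-C}$. For $\Sigma\ne0$,

$$\frac1{W_j^{-1}+\Sigma}=W_j-\frac{W_j^2}{W_j+1/\Sigma}.$$

Since $d\mu<d$, Hölder's inequality gives, for the conditional expectation,

$$\sup_{\Sigma\in\mathbb C}\ \mathbb E\,|W_j^{-1}+\Sigma|^{-d\mu}\le\sigma^{-C}. \tag{13}$$

*Step 3: self-avoiding walks.* We use the self-avoiding walk form of the fractional moment method [3, 16].

For $S\subset B$, let $Z^S$ be the inverse of the restriction of $W^{-1}+G^U$ to $S$. It exists almost surely, since the determinant is a nonzero polynomial in the $W_j^{-1}$. Woodbury's formula shows that $M$ is invertible, with $G=G^U-G^UZ^BG^U$. For $j\ne k$, Schur's formula gives

$$Z^S_{jk}=-Z^S_{jj}\sum_{i\in S\setminus\{j\}}G^U_{ji}\,Z^{S\setminus\{j\}}_{ik}.$$

Iterating, we obtain

$$G_{jk}=G^U_{jk}+\sum_{l\ge1}(-1)^l\sum_{\substack{j_1,\dots,j_l\in B\\ \text{distinct}}}G^U_{jj_1}Z_1G^U_{j_1j_2}Z_2\cdots Z_lG^U_{j_lk}.$$

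Here $Z_i=(W_{j_i}^{-1}+\Sigma_i)^{-1}$, and $\Sigma_i$ does not depend on $W_{j_1},\dots,W_{j_i}$.

Fix a path. Apply (11), integrate over $W_{j_1},\dots,W_{j_l}$ in this order using (13), and then apply (12). The term of this path has $L^{d\mu}$ quasi-norm at most

$$C_\sigma\,\sigma^{(Q/2-C_2)l}\,\langle j-j_1\rangle^{-s}\cdots\langle j_l-k\rangle^{-s}.$$

The constant $C_2$ does not depend on $Q$, so we may take $Q=2C_2+2$.

The $\mu$-th power of the quasi-norm is subadditive. Since $s\mu>1$, we also have

$$\sum_i\langle j-i\rangle^{-s\mu}\langle i-k\rangle^{-s\mu}\le C\langle j-k\rangle^{-s\mu}. \tag{14}$$

The $\mu$-th power of the left side of (7) is therefore at most $C_\sigma\sum_{l\ge0}(C\sigma^\mu)^l\langle j-k\rangle^{-s\mu}$. The series converges for small $\sigma$. ∎

## IV. Eigenvectors in the presence of disorder, $\sigma>0$

### A. Localization at a fixed energy

From now on $C_0$ and $\sigma$ are fixed. In this subsection $E\in\mathcal R$ is deterministic, and $o(1)$ and $O(1)$ have their usual meaning in probability.

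Let $e_k$ be the standard basis. Put $\varphi^k=Ge_k$ and $\tilde\varphi^j=G^\top e_j$. For $E$ inside $\mathcal C$, also define

$$u=e_1-GAe_1,\qquad w=e_n-G^\top A^\top e_n,\qquad D=w^\top Au.$$

Then $u_1=w_n=1$ and $\varphi^k_1=\tilde\varphi^j_n=0$. Moreover,

$$Au=De_n,\qquad A^\top w=De_1,\qquad A\varphi^k=e_k-w_ke_n,\qquad A^\top\tilde\varphi^j=e_j-u_je_1. \tag{15}$$

It follows that

$$|\det A|=|D\det M|,\qquad A^{-1}=G+\frac{uw^\top}{D}\quad\text{if }D\ne0. \tag{16}$$

Say that a random vector $f$ is *centered at $y$* if $(\mathbb E|f_j|^{d\mu})^{1/(d\mu)}\le C_\sigma\langle j-y\rangle^{-s}$. By (7), $\varphi^y$ and $\tilde\varphi^y$ are centered at $y$. Inside $\mathcal C$, the matrix $G$ does not depend on $v_1$ or $v_n$. So (14) shows that $u$ is centered at $1$ and $w$ at $n$. Every centered vector satisfies

$$\mathbb E\Big(\sum_{|j-y|\ge r}|f_j|\Big)^\mu\le C_\sigma\langle r\rangle^{1-s\mu}. \tag{17}$$

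The next lemma says that distant vectors interact only through their charges. It is a disordered version of the single-big-jump principle [17].

**Lemma 5.** *As the absolute value of the index of $t$ tends to infinity,*

$$G_{jk}=-t_{j-k}\big(m(\tilde\varphi^j)m(\varphi^k)+o(1)\big).$$

*For $E$ inside $\mathcal C$ we have, in the same sense,*

$$\begin{aligned}u_j&=-t_{j-1}\big(m(\tilde\varphi^j)m(u)+o(1)\big),\\ w_k&=-t_{n-k}\big(m(w)m(\varphi^k)+o(1)\big),\\ D&=t_{n-1}\big(m(w)m(u)+o(1)\big).\end{aligned}$$

*Proof.* Let $f$ be centered at $k$ and $\tilde f$ at $j$, with $r=|j-k|\to\infty$. Let $\Pi$ project onto the sites closer to $k$ than to $j$. We claim that

$$\tilde f^\top[T,\Pi]f=t_{j-k}\big(m(\tilde f)m(f)+o(1)\big). \tag{18}$$

The left side is a sum of terms $\pm\tilde f_{i'}t_{i'-i}f_i$, with $i$ and $i'$ on opposite sides of the midpoint $y$. The sign is positive when $i$ is on the side of $k$.

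First take the terms with $|i'-i|\ge r/4$. By (2), the ratio $t_{i'-i}/t_{j-k}$ is bounded, and it tends to $1$ when $i-k$ and $i'-j$ stay bounded. By (17), these terms give the right side of (18).

In the remaining terms, both indices are within $r/4$ of $y$. Since $s>1/\mu$,

$$|t_{i'-i}|\le C\langle i-y\rangle^{-1/(2\mu)}\langle i'-y\rangle^{-1/(2\mu)}.$$

Furthermore,

$$\mathbb E\Big(\sum_{|i-y|\le r/4}|f_i|\langle i-y\rangle^{-1/(2\mu)}\Big)^\mu\le C_\sigma r^{1/2-s\mu},$$

and the same holds for $\tilde f$. These terms therefore sum to $O(r^{1/\mu-2s})=o(r^{-s})$. This proves (18).

The potential commutes with $\Pi$, so the left side of (18) equals $(A^\top\tilde f)^\top\Pi f-\tilde f^\top\Pi Af$. Take $(\tilde f,f)$ to be

$$(\tilde\varphi^j,\varphi^k),\qquad(\tilde\varphi^j,u),\qquad(w,\varphi^k),\qquad(w,u).$$

By (15), the respective values are $-G_{jk}$, $-u_j$, $-w_k$ and $D$. Outside $\mathcal C$, the first value follows from $G=A^{-1}$. ∎

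To use these formulas we must know that the charges do not vanish.

**Lemma 6.** *Suppose $g(E)g'(E)\ne0$. Let $x$ satisfy (3), and freeze either no site or only $x$. In either case the pair $(\varphi^x,\tilde\varphi^x)$, translated by $x$, converges in distribution in $\ell^1(\mathbb Z)^2$. The limit does not depend on the sequence $x$. Each of*

$$G_{xx},\qquad \sum_j\varphi^x_j\tilde\varphi^x_j,\qquad m(\varphi^x),\qquad m(\tilde\varphi^x),\qquad m(u),\qquad m(w) \tag{19}$$

*converges in distribution to an almost surely nonzero limit, the last two for $E$ inside $\mathcal C$. So do $m(\varphi^j)$ and $m(\tilde\varphi^j)$ when the distances from $j$ to $1$, $x$ and $n$ tend to infinity.*

*Proof. Convergence.* Allow arbitrary integer intervals in place of $[1,n]$, and use one sequence $(v_j)_{j\in\mathbb Z}$ for all of them. Consider two systems whose intervals and frozen sets agree in the window $|j-y|\le r$. Assume that the window contains neither right endpoint, and contains a left endpoint only if the two left endpoints coincide.

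Let $f,f'$ be the two vectors $\varphi^y$, or the two vectors $u$ when $y$ is the left endpoint. If $\Pi$ projects onto the window, their defining equations give

$$\Pi f'-f=G\,[L,\Pi]f',$$

where $G$ belongs to the first system.

By (17), $\|[L,\Pi]f'\|_\infty=o(1)$ as $r\to\infty$, and each row of $G$ has $\ell^1$ norm $O(1)$. Thus $f'_j-f_j=o(1)$ for each fixed $j$. A second use of (17) gives $\|f'-f\|_1=o(1)$, uniformly in the two systems. Left vectors are handled by the reflection $j\mapsto n+1-j$, which transposes $T$.

So all these vectors have limits on the line or half-line, for any frozen set. The limits are unaffected by frozen sites that recede to infinity. Also, if we freeze a window $J$ around the center, then as $J$ grows the limiting vectors tend to those of the clean system.

*The clean values.* On the clean line, $\varphi^0=G^0e_0$. The first four quantities in (19) are then $g$, $g'$, $-1/E$ and $-1/E$.

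On the clean half-line, use the Wiener–Hopf factorization $b=b_-b_+$ in the Wiener algebra [15]. The vector $u$ has generating function $b_+(0)/b_+(z)$, because $(a-E)/b_+=b_-/z$ contains only negative powers of $z$. Uniqueness follows from the invertibility of $\mathsf T(b)$. Hence $m(u)=m(w)=b_+(0)/b_+(1)$. All six clean values are nonzero.

*Nonvanishing.* Let $X$ be one of the limiting quantities, and let $X^J$ be its value with $J$ frozen. Let $W$ now denote the potential on $J$, and mark the frozen system by a superscript $J$. Then

$$G=G^J-G^JW(1+G^JW)^{-1}G^J,\qquad u=u^J-G^JW(1+G^JW)^{-1}u^J,$$

and similarly for $w$. These finite-rank identities pass to the limit. Indeed, the limiting determinant is a polynomial in $W$ that equals $1$ at $W=0$, so it is almost surely nonzero.

Given the disorder off $J$, the variable $X$ is therefore a rational function of the unfrozen values on $J$. It equals $X^J$ at the origin. A nonzero rational function vanishes with probability zero, so

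$$\mathbb P(X=0)\le\mathbb P(X^J=0).$$

The right side tends to zero as $J$ grows, because $X^J$ tends in probability to the nonzero clean value. ∎

### B. Connections between eigenvalues and eigenvectors

We pass from a fixed energy to the random eigenvalues by averaging over $v_x$. This is a non-Hermitian form of rank-one spectral averaging [18].

Let $A$ have only the site $x$ frozen, and define functions of $E$ by

$$\psi=A^{-1}e_x,\qquad \tilde\psi=(A^\top)^{-1}e_x,\qquad F=-1/\psi_x,\qquad \pi_j=F^2\psi_j\tilde\psi_j.$$

None of them depends on $v_x$. We have $\pi_x=1$, and $F'=\sum_j\pi_j$ because $\partial_EA^{-1}=A^{-2}$. Let $P$ be the density of $\sigma v_x$ on $\mathbb F$.

**Proposition 2.** *Almost surely, each eigenvalue $E$ of $T(\sigma)$ with $p_x\ne0$ has eigenvectors $\psi(E)$ and $\tilde\psi(E)$, and $p_j=\pi_j/F'$. If $\Phi\ge0$ is a measurable function of $E$ and $(v_j)_{j\ne x}$, then*

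$$\mathbb E\sum_{\text{eigenvalues }E\in\mathbb F}|p_x|^d\,\Phi(E)=\int_{\mathbb F}\mathbb E\big[P(F(E))\,\Phi(E)\big]\,dE. \tag{20}$$

*The same holds with $T$ replaced by any deterministic matrix over $\mathbb F$.*

*Proof.* At a simple eigenvalue, $p_x\ne0$ means that the $(x,x)$ minor of $T(\sigma)-E$ is nonzero. The determinant is affine in $v_x$, and $v_x\ne0$ almost surely, so $A$ is invertible there.

The eigenvalue equation becomes $F(E)=\sigma v_x$, with the stated eigenvectors. In particular $p_x=1/F'$. The rational map $F$ has Jacobian $|F'|^d$ on $\mathbb F$, so (20) is the change of variables formula. ∎

**Proof of Theorem 1.** Consider events that depend on $E$ and $(v_j)_{j\ne x}$, and whose probability tends to zero for almost every fixed $E\in\mathcal R$. By (20), the expected number of runaways pinned at $x$ for which the event occurs is at most

$$\eta^{-d}\,\sup P\int_{\mathcal R}\mathbb P(\text{event at }E)\,dE.$$

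This tends to zero by dominated convergence. So every $o(1)$ or $O(1)$ estimate at almost every fixed energy transfers to the pinned runaways. By Lemma 2 we may assume $g(E)g'(E)\ne0$.

By (17) and Lemmas 5 and 6, the vectors $\varphi=\varphi^x$ and $\tilde\varphi=\tilde\varphi^x$ are peaks at $x$. Inside $\mathcal C$, the same results show that $u$ and $w$ are peaks at $1$ and $n$.

Outside $\mathcal C$ we have $\psi=\varphi$ and $\tilde\psi=\tilde\varphi$. Inside, (16) gives

$$\psi=\varphi+\frac{w_x}{D}\,u,\qquad \tilde\psi=\tilde\varphi+\frac{u_x}{D}\,w. \tag{21}$$

Apply Lemmas 5 and 6 to the two coefficients. The charge $m(w)$ cancels from the first, and $m(u)$ cancels from the second:

$$\frac{w_x}{D}=-(1+o(1))\frac{t_{n-x}}{t_{n-1}}\frac{m(\varphi)}{m(u)},\qquad \frac{u_x}{D}=-(1+o(1))\frac{t_{x-1}}{t_{n-1}}\frac{m(\tilde\varphi)}{m(w)}.$$

Together with (2), this is (4).

For the condition number, write

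$$\kappa=|p_x|\,\frac{\|\psi\|_2\|\tilde\psi\|_2}{|\psi_x\tilde\psi_x|}.$$

We have $|p_x|\ge\eta$. Taking $\Phi=\mathbf 1_{\mathcal R}$ in (20) shows that $|p_x|=O(1)$. Outside $\mathcal C$, we have $\psi_x=\tilde\psi_x=G_{xx}\asymp1$, and so $\kappa\asymp1$. Inside,

$$\psi_x=\tilde\psi_x=G_{xx}+\frac{u_xw_x}D=G_{xx}+O\Big(\Big(\frac{n}{x(n-x)}\Big)^s\Big)\asymp1.$$

Equation (21) gives $\|\psi\|_2\asymp(n/(n-x))^s$, the lower bound coming from $\psi_1=w_x/D$. Likewise $\|\tilde\psi\|_2\asymp(n/x)^s$. This proves (5). ∎

**Proof of Theorem 2.**

*Step 1: the images do not affect the velocities.* Fix $E$ with $g(E)g'(E)\ne0$, and let $x$ be as in part (c). We claim that

$$\sum_j|\psi_j\tilde\psi_j-\varphi_j\tilde\varphi_j|=o(1). \tag{22}$$

Only the inside case needs proof. If $x/n$ stays away from $0$ and $1$, the coefficients in (21) are $O(1)$, and (22) follows from (17).

For complex disorder, let $f$ and $\tilde f$ be centered at sites a distance $r$ apart. Cauchy–Schwarz and (14) give

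$$\mathbb E\Big(\sum_j|f_j\tilde f_j|\Big)^\mu\le C_\sigma r^{-s\mu}.$$

Each of the three cross terms from (21) is therefore $O\big((n/(x(n-x)))^s\big)$. So (22) holds under (3) alone.

By Lemma 6, the pair $(F,\pi)$, with $\pi$ translated by $x$, converges in distribution in $\mathbb F\times\ell^1$. In the limit, $F'=\sum_j\pi_j$ is almost surely finite and nonzero.

*Step 2: part (c).* By (20), the expected number in (c) is

$$\int_\Omega\mathbb E\big[P(F)\,|F'|^d\,\mathbf 1_{|F'|\le1/\eta}\big]\,dE.$$

The density $P$ is positive everywhere. Step 1 and Fatou's lemma give a positive lower limit when $\eta$ is small.

*Step 3: part (a).* Share each eigenvalue among the sites with the weights $|p_x|^d/\sum_j|p_j|^d$, which sum to one. Then (20) gives

$$\frac1n\,\mathbb E\sum\phi(E)=\frac1n\sum_x\int\phi(E)\,\mathbb EX_x(E)\,dE,\qquad X_x=P(F)\,\frac{|\sum_j\pi_j|^d}{\sum_j|\pi_j|^d}. \tag{23}$$

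By Step 1, $X_x$ converges in distribution to a positive variable $X_\infty$ when $x/n$ stays away from $0$ and $1$. Define $\varrho=\mathbb EX_\infty$.

For real disorder, $X_x\le\sup P$. Part (a) follows by bounded convergence.

For complex disorder, Hölder's inequality gives

$$\sum_j|\pi_j|\le\Big(\sum_j|\pi_j|^{1/2}\Big)^{2/3}\Big(\sum_j|\pi_j|^2\Big)^{1/3}.$$

Suppose first that $E$ is outside $\mathcal C$. Since $\pi_x=1$ and $P(F)|F|^{4/3}$ is bounded,

$$X_x\le P(F)\Big(\sum_j|\pi_j|^{1/2}\Big)^{4/3}\le C_\sigma\big(\|\varphi\|_1+\|\tilde\varphi\|_1\big)^{4/3}. \tag{24}$$

By (7) and Minkowski's inequality, the right side is bounded in $L^{3\mu/2}$, uniformly in $x$, $n$ and $E$. As $3\mu/2>1$, the $X_x$ are uniformly integrable. This proves (a) outside $\mathcal C$.

Inside $\mathcal C$ we compare $T(\sigma)$ with the matrix

$$H_{jk}=T(\sigma)_{jk}-\frac{t_{j-n}\,t_{1-k}}{t_{1-n}},\qquad 2\le j,k\le n-1.$$

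The matrix $H-E$ is the Schur complement of the corner entry $t_{1-n}$ in $M$. Thus $(H-E)^{-1}$ is the middle block of $G$. Formula (23) and the bound (24) therefore hold for $H$, with the same limit $X_\infty$. So the eigenvalues of $H$ have limiting density $\varrho$.

With no site frozen, (16) and Lemmas 5 and 6 give

$$\frac1n\ln\Big|\frac{\det(T(\sigma)-E)}{\det(H-E)}\Big|=\frac1n\ln|t_{1-n}D|=o(1) \tag{25}$$

for almost every $E\in\mathcal R$ inside $\mathcal C$.

The left side of (25) is bounded in $L^2(dE\times d\mathbb P)$. To see this, note that $\ln|\lambda-\cdot|$ has norm at most $C(1+\ln^+|\lambda|)$ in $L^2(\mathcal R)$. Weyl's inequality and the interlacing of singular values under a rank-one perturbation give, for the eigenvalues of either matrix,

$$\sum_\lambda\ln^+|\lambda|\le C\ln n+C\|T(\sigma)\|_{\rm HS}^2.$$

After division by $n$, the right side is bounded in $L^2(d\mathbb P)$.

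So (25) also holds in $L^1$. Integrating it against $\nabla^2\phi/2\pi$ shows that $T(\sigma)$ and $H$ have the same limiting density. This completes (a).

*Step 4: part (b).* Choose $\phi\in C_c^\infty(\mathcal R)$ with $\phi\ge\mathbf 1_\Omega$. The pinned runaways contribute to the left side of (23) at least

$$\frac1n\sum_x\int\phi\ \mathbb E\big[X_x\mathbf 1_{|F'|<1/\eta}\big]\,dE.$$

Let $n\to\infty$ using Step 1 and Fatou's lemma, and then let $\eta\to0$. The resulting lower bound tends to $\int\phi\varrho$. By (a), this is the limit of the whole sum. The contribution of the unpinned runaways therefore tends to zero. ∎

## V. Summary and future work

We have described the runaway eigenpairs of $T+\sigma V$ for the symbols (1), at small fixed $\sigma$ and away from the singular point. The results cover all runaways for complex Gaussian disorder and the real runaways for real Gaussian disorder.

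These eigenvalues have positive density, and their eigenvectors are built from peaks that decay with the power $2\alpha+1$. The winding number decides whether there is one peak or two. When there are two, the limiting ratio of their charges depends only on $\alpha$ and the position of the pinning site. As that site approaches an end of the chain, the single formula (4) passes from the well-conditioned interior states of [1] to the ill-conditioned boundary states.

Open problems include:

1. Non-real runaways under exactly real disorder. The proofs of Proposition 1 and Lemmas 5 and 6 also work at non-real energies. What is missing is a substitute for (20).
2. The strip $\operatorname{dist}(E,\mathcal C)\le C_0\sigma^2$, in which the change from one peak to two takes place, and the neighborhood of $E=0$.
3. Symbols whose winding number has absolute value greater than one. There we expect higher moments of the peaks to enter along with their charges.
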